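# List Sample Compression Fails Almost Everywhere

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Moran and Waknine showed that a list learnable class need not have a bounded list sample compression scheme: some point of some sample is forced to receive a long list. We ask how many points can be forced. We let the reconstructor choose the size of each list, require every sample label to appear in its list, and count the sample points whose lists are short.

For every $m\ge3$ we construct a 2-list learnable class over $m$ labels for which every bounded scheme outputs *all $m$ labels on almost all points* of some sample. We then find the size at which this stops. Over a finite label space and for $2\le k\le L<m$, obtaining lists of size $L$ on almost all of a sample of length $n$ takes
$$(1+o(1))\,\frac{L}{L-k+1}\cdot\frac{d\ln n}{\ln\ln n}$$
examples in the worst case over classes of $k$-DS dimension $d$. Over an infinite label space the failure is more severe. There is a PAC learnable class for which a scheme of size $t$ obtains lists of any prescribed size on only $2^{O(\sqrt{t\log n})}$ points. For this class, short lists on $n^{0.01}$ points cost as much, up to a constant factor, as exact reconstruction of the whole sample.

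The lower bounds for finite label spaces use secret sharing. The one for infinite label spaces uses structural Ramsey theory.

## 1 Introduction

A list predictor names several labels for each instance and succeeds if the correct one is among them. Such predictors are a main tool in the characterization of multiclass learnability by Brukhim et al. (2022). Their own learnability was characterized by Charikar and Pabbaraju (2023).

A sample compression scheme (Littlestone and Warmuth, 1986) keeps a few examples of a sample and recovers all the labels from them. Every PAC learnable class over a finite label space has a scheme of bounded size (Moran and Yehudayoff, 2016; David, Moran and Yehudayoff, 2016). This fails for partial classes (Alon et al., 2021) and for infinite label spaces (Pabbaraju, 2024).

Hanneke, Moran and Waknine (2024) proved that longer lists do not repair the failure. For every $L$ they gave two classes with no bounded $L$-list compression scheme. One is 2-list learnable and has finitely many labels, and the other is PAC learnable and has infinitely many.

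These theorems concern the *longest* list that the reconstructor needs. Set-valued classifiers, however, are often judged by their average list size (Sadinle, Lei and Wasserman, 2019), and may answer an occasional hard instance with many labels. A bounded scheme that gave short lists on 99% of the sample would be a satisfactory form of Occam's razor. In this work we determine how much compression is possible under this weaker requirement.

### 1.1 Our Contribution

A *variable-list scheme* of size $t$ keeps $t$ examples of a realizable sample and reconstructs from them a set of labels for every point. These sets may have any size, but at each sample point the set must contain the correct label. A position in the sample is *$L$-resolved* if its set has at most $L$ labels. Ordinary $L$-list compression is the case in which every position is resolved. Section 2 has the formal definitions, including the dimension $\mathtt{DS}_k$, whose finiteness characterizes $k$-list learnability.

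#### 1.1.1 Finite Label Spaces

**Errors and Abstentions.** If the reconstructor may *err* on an $\varepsilon$ fraction of the sample, then bounded size suffices: run a learner on a suitable subsample. See David, Moran and Yehudayoff (2016), and Alon et al. (2026) for partial classes. A variable-list scheme may instead *abstain*, by listing every label.

This resembles reliable learning (Rivest and Sloan, 1988) and perfect selective classification (El-Yaniv and Wiener, 2010). Our task is easier than those, since correctness is required only on a sample that the compressor has seen in full.

*Does every list learnable class have a bounded scheme that gives short lists on most of the sample?*

The answer is negative even if we only ask to rule out one label on 1% of the sample.

> **Theorem 1 (2-Learnability vs. Ruling Out a Label).** For every $m\ge3$ there is a class $\mathcal C$ over a label space $\mathcal Y$ of size $m$ such that:
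>
> 1. $\mathtt{DS}_2(\mathcal C)\le1$, so $\mathcal C$ is 2-list PAC learnable.
> 2. For all $n\ge3$ and $t\ge1$, every variable-list scheme of size $t$ has a realizable sample of length $n$ on which it outputs the whole of $\mathcal Y$ at all but
> $$O_m\Big(tn\,\big(\tfrac{\ln n}{n}\big)^{1/(t+2)}\Big)$$
> positions.

Thus bounded schemes have average list size $m-o(1)$, although lists of size two suffice for learning. The number two cannot be lowered, by the positive results above. For fixed $t$ the form $n^{1-\Theta(1/t)}$ of the bound is also optimal (Proposition 18).

Theorem 1 also excludes bounded $L$-list compression with $L+1$ labels, the fewest possible. The construction of Hanneke, Moran and Waknine uses $2^{L-1}+1$.

**The Size Needed for Short Lists.** Hanneke, Moran and Waknine also showed that $O(\log n)$ examples suffice to $k$-resolve every position when the class is $k$-list learnable.

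*Does abstaining on a small part of the sample save anything?*

It allows a size smaller by a factor of order $\log\log n$, and we determine the leading constant.

> **Theorem 2 (A Sharp Threshold).** Fix integers $2\le k\le L<m$ and $d\ge1$, and let
> $$t^*(n)=\frac{L}{L-k+1}\cdot\frac{d\ln n}{\ln\ln n}.$$
>
> 1. Every class over $m$ labels with $\mathtt{DS}_k\le d$ has a scheme of size $(1+o(1))t^*(n)$ that $L$-resolves $(1-o(1))n$ positions of every realizable sample of length $n$.
> 2. There is a class over $m$ labels with $\mathtt{DS}_k\le d$ such that, for each fixed $\gamma\in(0,1)$, every scheme of size at most $(1-\gamma)t^*(n)$ fails to $L$-resolve $(1/d-o(1))n$ positions of some realizable sample of length $n$.

For $d=1$ the transition is all-or-nothing. With three labels and $k=L=2$, the fraction of the sample that can be resolved in the worst case jumps from $o(1)$ to $1-o(1)$ at size $2\ln n/\ln\ln n$.

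#### 1.1.2 Infinite Label Spaces

For ordinary multiclass compression, Pabbaraju (2026b) proved the optimal lower bound $\Omega(d\log n)$, using an optimal refutation of the Alon–Saks–Seymour conjecture (Pabbaraju, 2026a). That bound applies to schemes that 1-resolve all $n$ positions. Theorem 2 suggests that abstention might again allow a smaller size.

*Can every PAC learnable class be compressed to $o(\log n)$ examples if most of the lists may be long?*

> **Theorem 3 (1-Learnability vs. Resolving Few Points).** There is a class $\mathcal C$ with a countable domain and a countable label space such that:
>
> 1. $\mathtt{DS}_1(\mathcal C)\le1$, so $\mathcal C$ is PAC learnable.
> 2. For all $n\ge2$ and $t,L\ge1$, every variable-list scheme of size $t$ has a realizable sample of length $n$ in which it $L$-resolves at most
> $$2^{O(\sqrt{t\log n})}$$
> positions.
>
> The implied constant is absolute. The bound holds even if the compressor also sends a message from an arbitrary finite set.

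The list size $L$ and the message set may depend on $n$ in any way. For fixed $\gamma>0$, resolving $n^\gamma$ positions therefore requires size $\Omega(\gamma^2\log n)$, while size $O(\log n)$ recovers every label exactly. Consequently the finiteness of the label space in Theorem 2 is necessary.

Theorem 3 needs a new class. The infinite-label classes of Pabbaraju (2024) and of Hanneke, Moran and Waknine have bounded schemes that 1-resolve 99% of every sample (Proposition 17).

**Organization.** Section 2 gives the definitions and Section 3 describes the ideas of the proofs. Theorems 1 and 2 are proved in Section 4, and Theorem 3 in Section 5. Section 6 contains two positive results on bounded schemes and some open questions.

## 2 Basic Definitions

### 2.1 Variable-List Sample Compression

A concept class is a set $\mathcal C\subseteq\mathcal Y^{\mathcal X}$. A sample $S=((x_1,y_1),\dots,(x_n,y_n))$ is *realizable* if some $c\in\mathcal C$ has $c(x_j)=y_j$ for all $j$. For $\tau\in[n]^t$, let $S_\tau$ be the sequence of examples at positions $\tau_1,\dots,\tau_t$. A *list function* is a map $h:\mathcal X\to2^{\mathcal Y}$.

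**Definition 4 (Variable-List Scheme).** A scheme of size $t$ for samples of length $n$ consists of two maps. The compressor $\kappa$ sends each realizable sample of length $n$ to an element of $[n]^t$. The reconstructor $\rho$ sends each sequence of $t$ examples to a list function. We require that $h_S=\rho(S_{\kappa(S)})$ satisfies
$$y_j\in h_S(x_j)\qquad\text{for all }j\in[n].$$
Position $j$ is *$L$-resolved* if $|h_S(x_j)|\le L$.

As in Hanneke, Moran and Waknine (2024), the kept examples are ordered and may repeat. Both maps may depend on $n$. In a scheme *with messages*, the compressor also chooses an element of a finite set, which is passed to $\rho$.

### 2.2 Combinatorial Dimensions

**Definition 5 (DS Dimension).** A nonempty finite set $F\subseteq\mathcal Y^d$ is a *pseudo-cube of rank $k$* if, for each $f\in F$ and $i\in[d]$, at least $k$ members of $F$ differ from $f$ in coordinate $i$ and nowhere else. The dimension $\mathtt{DS}_k(\mathcal C)$ is the supremum of the $d$ for which the patterns of $\mathcal C$ on some $d$ points contain such a pseudo-cube.

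The points carrying a pseudo-cube are necessarily distinct. Fixing some coordinates to the values of one member leaves a pseudo-cube of the same rank on the other coordinates. A product of sets of size $k+1$ is a pseudo-cube of rank $k$.

**Theorem 6 (Brukhim et al., 2022; Charikar and Pabbaraju, 2023).** A class $\mathcal C$ is $k$-list PAC learnable if and only if $\mathtt{DS}_k(\mathcal C)<\infty$.

We use learnability only through this theorem.

## 3 Technical Overview

Earlier lower bounds count the list functions needed to cover a class on a finite domain, and ultimately rest on counterexamples to the Alon–Saks–Seymour conjecture. We argue directly about what the reconstructor can know at a typical point.

### 3.1 Finite Label Spaces

**Hints That Are Rarely Wrong.** In our class each pair of points determines two *hints*, one list of $k$ labels for each point. The only constraint on a concept is that at least one hint of every pair is correct. This forces $\mathtt{DS}_k\le1$.

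A kept example certifies its hint about $x$ when the hint about the kept example itself is wrong. We draw a sample in which each hint is wrong with a small probability, of order $\delta$. Then $t$ examples certify only an $O(t\delta)$ fraction of the points. At the other points, every label keeps posterior probability $\delta^{O(t)}$. If this is much larger than $1/n$, then ruling out a label at many points causes an error. Taking $\delta$ slightly below $1/t$ explains the scale $\ln n/\ln\ln n$.

The hints of a pair must be unreadable unless both points are present. We ensure this by splitting them into two additive shares. Secret sharing was used for a different learning lower bound by Jafar, Asilis and Dughmi (2025).

**The Matching Scheme.** The upper bound shows that every class can be brought into this situation. We weight the shattered boxes of the version space, and keep any example that destroys a $\delta$ fraction of the weight. When no such example remains, a random box supplies a hint that is wrong with probability at most $\delta$ at *every* sample point. A vote among $O(\ln n/\ln(1/\delta))$ boxes then makes no errors.

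Predicting by which shattered sets survive is an idea of Hanneke (2012). Related arguments appear in Alon et al. (2021) and, for prediction with abstention, in Goel et al. (2023).

### 3.2 Infinite Label Spaces

A class has $\mathtt{DS}_1\le1$ when its patterns on every pair of points form a forest. We encode these forests by a parent operation. From the kept examples and a query point one can compute ancestors of labels, but not descendants.

We design a sample in which almost every position $j$ has an *imitator* $j'$. Everything computable at $j'$ looks as it does at $j$, but the true label of $j'$ is a descendant that cannot be computed. A Ramsey theorem makes the scheme behave identically on many overlapping copies of the sample. We arrange for one point to play the role of $j$ in one copy, and the role of $j'$ in $L+1$ other copies with different labels. The list at that point cannot be short.

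Regularizing an arbitrary algorithm by Ramsey's theorem is a known strategy in learning theory (Alon et al., 2019). Here we need a version for structures with functions.

## 4 Finite Label Space Proofs

Throughout this section $2\le k\le L<m$, the label space is $\mathcal Y=\{0,\dots,m-1\}$, and
$$\alpha=\frac{L-k+1}{L}.$$

### 4.1 Impossibility Results

#### 4.1.1 Technical Background

We use the following case of the generalized Hölder inequality. It follows by applying the Cauchy–Schwarz inequality to one variable at a time.

**Lemma 7 (Finner, 1992).** Place independent random variables on the edges of a finite graph. For each vertex $j$, let $f_j\ge0$ be a function of the variables on the edges at $j$. Then
$$\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^2)^{1/2}.$$

#### 4.1.2 The Hint Class

Let $\mathcal Y_0=\{0,\dots,L\}$, and let $\mathcal P$ be the family of $k$-subsets of $\mathcal Y_0$ that contain $0$. Since $k\ge2$, each label of $\mathcal Y_0$ belongs to a member of $\mathcal P$. Put $g=|\mathcal P|^2$ and identify $\mathcal P\times\mathcal P$ with $\mathbb Z_g$ in any way. The domain is
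$$\mathcal X=\big\{(n,i,u):\ n\ge1,\ i\in[n],\ u\in\mathbb Z_g^{[n]\setminus\{i\}}\big\}.$$

For distinct points $x,x'$ we define a hint $P(x\mid x')\in\mathcal P$ about $x$. If $x=(n,i,u)$ and $x'=(n,j,v)$ with $i<j$, set
$$\big(P(x\mid x'),\,P(x'\mid x)\big)=u_j+v_i .$$
For all remaining pairs, both hints are $\{0,\dots,k-1\}$. The class $\mathcal H$ consists of all $c:\mathcal X\to\mathcal Y_0$ such that
$$c(x)\in P(x\mid x')\quad\text{or}\quad c(x')\in P(x'\mid x)\qquad\text{for all }x\ne x'.\tag{1}$$
Let $\mathcal H_d$ be the class of functions on $[d]\times\mathcal X$ whose restriction to each of the $d$ copies of $\mathcal X$ belongs to $\mathcal H$.

**Lemma 8.** $\mathtt{DS}_k(\mathcal H)\le1$ and $\mathtt{DS}_k(\mathcal H_d)\le d$.

*Proof.* Suppose that $\mathcal H$ has a pseudo-cube of rank $k$ on $(x,x')$. Its first coordinate takes at least $k+1$ values, so some member has first coordinate $a\notin P(x\mid x')$. At least $k+1$ members have first coordinate $a$, so one of them has its second coordinate outside $P(x'\mid x)$. This contradicts (1).

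Among any $d+1$ points of $[d]\times\mathcal X$, two lie in the same copy. A pseudo-cube on the $d+1$ points would give one on these two. ∎

**The Random Sample.** Fix $0<\delta\le1/(L+1)$. For $a,b\in\mathcal Y_0$, let $\mu_{a,b}$ be the distribution on $\mathcal P\times\mathcal P$ in which $(P,Q)$ has probability proportional to
$$\begin{cases}1&\text{if both of }a\in P,\ b\in Q\text{ hold},\\ \delta&\text{if exactly one holds},\\ 0&\text{if neither holds}.\end{cases}$$
The normalizing constant lies in $[1,g]$, and $\mu_{a,b}(P,Q)=\mu_{b,a}(Q,P)$. We need three properties.

- **(H1)** Under $\mu_{a,b}$, the event $a\notin P$ has probability at most $g\delta$.
- **(H2)** If $a\in P$, then $\mu_{a,b}(P,Q)\ge g^{-1}\delta^{1[b\notin Q]}$.
- **(H3)** Under $\mu_{a,0}$, the hint $Q$ is uniform on $\mathcal P$, because $0\in Q$ always holds. So $Q$ omits each nonzero label of $\mathcal Y_0$ with probability $\alpha$.

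Draw a sample of length $n$ in three steps.

1. Draw $y_1,\dots,y_n$ independently from the distribution $\pi$ on $\mathcal Y_0$ with $\pi(b)=\delta$ for $b\ne0$. Note that $\pi(0)\ge\delta$.
2. Given the labels, draw $\sigma_{ij}\sim\mu_{y_i,y_j}$ independently for all $i<j$.
3. Given these, draw independently for all $i<j$ a uniform pair of *shares* $u_{ij},u_{ji}\in\mathbb Z_g$ with $u_{ij}+u_{ji}=\sigma_{ij}$. Set $x_i=(n,i,(u_{ij})_{j\ne i})$.

The sample is realized by the function that equals $y_i$ at $x_i$ and $0$ elsewhere. Indeed, (1) holds for two sample points by the definition of $\mu_{a,b}$. It holds for any other pair because every hint contains $0$.

#### 4.1.3 Main Lemma: A Single Compression Set

Fix $T\subseteq[n]$ with $|T|\le t$, and let $\omega=(x_i,y_i)_{i\in T}$. For $j\notin T$ define
$$W_j=\big(P(x_i\mid x_j),\,P(x_j\mid x_i)\big)_{i\in T},\qquad U_j=(u_{jl})_{l\notin T\cup\{j\}}.$$
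The point $x_j$ is determined by $\omega$, $W_j$ and $U_j$.

Either share of a pair can be regarded as a uniform *mask*, independent of all the labels and all the $\sigma$'s. For pairs that meet $T$, take the mask to be a share held by a member of $T$. Then $\omega$ amounts to the labels in $T$, the $\sigma$'s inside $T$, and the masks of the pairs that meet $T$. This gives two facts.

- **(I1)** Given $\omega$, the pairs $(y_j,W_j)$ for $j\notin T$ are independent, and
$$\Pr\big[y_j=b,\ W_j=(P_i,Q_i)_{i\in T}\ \big|\ \omega\big]=\pi(b)\prod_{i\in T}\mu_{y_i,b}(P_i,Q_i).$$
- **(I2)** Given $\omega$, all the labels and all the $\sigma$'s, the masks of the pairs disjoint from $T$ are independent and uniform. Each $U_j$ is then uniform, and depends only on the masks of the pairs that contain $j$.

Call $W_j$ *$p$-ambiguous* if $\Pr[y_j=b\mid\omega,W_j]\ge p$ for every $b\in\mathcal Y_0$.

**Lemma 9.** For every $\omega$ and $j\notin T$, the conditional probability given $\omega$ that $W_j$ is not $p$-ambiguous is at most $\beta$, for each of the following choices:

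1. $p=g^{-t}\delta^{t+1}$ and $\beta=gt\delta$.
2. $p=g^{-t}\delta^{1+(\alpha+\eta)t}$ and $\beta=(gt+L)\delta+Le^{-2\eta^2t}$, for any $\eta>0$.

*Proof.* Write $W_j=(P_i,Q_i)_{i\in T}$. By (H1), with probability at least $1-gt\delta$ we have $y_i\in P_i$ for all $i\in T$. A conditional probability is at least the corresponding joint probability. So on this event, (I1) and (H2) give
$$\Pr[y_j=b\mid\omega,W_j]\ \ge\ g^{-t}\delta^{1+N_b},\qquad\text{where }N_b=|\{i\in T:b\notin Q_i\}|.$$
The first item follows from $N_b\le t$.

For the second item, note that $N_0=0$ and that $y_j\ne0$ has probability $L\delta$. Given $y_j=0$, each $N_b$ with $b\neq 0$ is binomial with parameters $|T|$ and $\alpha$, by (H3). By Hoeffding's inequality it exceeds $(\alpha+\eta)t$ with probability at most $e^{-2\eta^2t}$. A union bound over $b$ finishes the proof. ∎

The errors of a list function at different positions need not be independent, since the points hold correlated shares. The next lemma shows that this costs only a constant factor in the exponent.

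**Lemma 10 (Main Lemma).** Let $p,\beta$ be as in either item of Lemma 9, and let $h$ be a list function determined by $\omega$. Let $K\ge1$ and
$$s=2\beta n+\frac{2(\ln K+1)}{p}.$$
With probability greater than $1-1/K$, either $y_j\notin h(x_j)$ for some $j$, or fewer than $t+s$ positions $j$ satisfy $|h(x_j)|\le L$.

*Proof.* Condition on $\omega$ throughout. For $j\notin T$ let
$$f_j=1[y_j\in h(x_j)]\cdot\exp\Big(\frac p2\cdot1\big[|h(x_j)|\le L\big]\Big).$$
This is a function of $(y_j,W_j,U_j)$. Let $F_j(y_j,W_j)$ be the average of $f_j^2$ over a uniform $U_j$.

By (I2) and Lemma 7, the expectation of $\prod_jf_j$ given all the labels and all the $\sigma$'s is at most $\prod_jF_j^{1/2}$. By (I1) and Jensen's inequality,
$$\mathbb E\prod_{j\notin T}f_j\ \le\ \prod_{j\notin T}\mathbb E\big[F_j^{1/2}\big]\ \le\ \prod_{j\notin T}(\mathbb EF_j)^{1/2}.$$

To bound $\mathbb EF_j$, fix $W_j$ and $U_j$, which fixes $h(x_j)$, and average $f_j^2$ over the conditional law of $y_j$ given $W_j$. There are three cases.

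- If $|h(x_j)|>L$, the average is at most $1$.
- If $|h(x_j)|\le L$ and $W_j$ is $p$-ambiguous, then $h(x_j)$ omits a label of $\mathcal Y_0$. The average is at most $(1-p)e^p\le1$.
- Otherwise $W_j$ is not $p$-ambiguous, and the average is at most $e^p\le1+2p$.

Hence $\mathbb EF_j\le1+2\beta p$, and $\mathbb E\prod_jf_j\le e^{\beta pn}$.

If the conclusion of the lemma fails, then $h$ is correct on the sample and has short lists on at least $s$ positions outside $T$. Thus $\prod_jf_j\ge e^{ps/2}$. By Markov's inequality this has probability at most $e^{\beta pn-ps/2}=1/(eK)$. ∎

#### 4.1.4 Proofs of the Lower Bounds

*Proof of Theorem 1.* Take $\mathcal C=\mathcal H$ with $k=2$ and $L=m-1$. Item 1 is Lemma 8.

Let $z=(\ln n/n)^{1/(t+2)}$ and $\delta=gz$. If $\delta>1/m$, then $n<mgzn$ and item 2 is trivial. Otherwise use item 1 of Lemma 9, for which
$$\beta=g^2tz,\qquad p\ge z^{t+1}=\frac{\ln n}{zn}.$$

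For each of the $K=n^t$ sequences $\tau\in[n]^t$, apply Lemma 10 with $T$ the set of entries of $\tau$ and $h=\rho(S_\tau)$. By a union bound, some sample $S$ satisfies its conclusion for every $\tau$, including $\tau=\kappa(S)$.

The function $h_S$ is correct on $S$. So the number of positions at which it omits any label is less than
$$t+2g^2tzn+\frac{4t\ln n}{p}\ \le\ (2g^2+5)\,tzn,$$
where we used $\ln n\geq 1$ and $zn\ge1$. ∎

*Proof of Theorem 2, item 2.* Take the class $\mathcal H_d$ and a scheme of size $t'\le(1-\gamma)t^*(n)$. Split $[n]$ into $d$ blocks of length $\lfloor n/d\rfloor$ or $\lceil n/d\rceil$. Fill each block with an independent random sample from its own copy of $\mathcal X$, using $\delta=1/\ln n$.

Put $t=\lfloor(1-\gamma)t^*(n)/d\rfloor$ and $\eta=\alpha\gamma$. Then
$$(\alpha+\eta)\,t\ln(1/\delta)\le(1-\gamma^2)\ln n,\qquad g^t=n^{o(1)},\qquad t\delta=o(1),\qquad t\to\infty.$$
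So item 2 of Lemma 9 has $\beta=o(1)$ and $p\ge n^{-1+\gamma^2-o(1)}$.

For each $\tau\in[n]^{t'}$, choose a block that contains at most $t$ entries of $\tau$. Condition on the other blocks, and apply Lemma 10 to the chosen block with $h=\rho(S_\tau)$ and $K=n^{t'}$. Since $\ln K=O(\ln^2n)$, we have $t+s=o(n)$.

By a union bound, some sample satisfies the conclusion for every $\tau$. For this sample, only $o(n)$ positions are $L$-resolved in the block chosen for $\kappa(S)$. ∎

The last proof is unchanged if the compressor also sends $n^{o(1)}$ bits, since then $\ln K=n^{o(1)}$.

### 4.2 The Matching Compression Scheme

Let $\mathcal C$ be a class over $m$ labels with $\mathtt{DS}_k(\mathcal C)\le d$, and fix a realizable sample of length $n$. For $V\subseteq\mathcal C$ write $V_{x,y}=\{c\in V:c(x)=y\}$.

A *box* of order $j\ge0$ is a sequence $A=((i_1,B_1),\dots,(i_j,B_j))$, where each $i_l\in[n]$ and each $B_l$ is a set of $k+1$ labels. We write $|A|=j$. The set $V$ *shatters* $A$ if its patterns on $(x_{i_1},\dots,x_{i_j})$ contain $B_1\times\dots\times B_j$. Every nonempty $V$ shatters the empty box, and no $V\subseteq\mathcal C$ shatters a box of order greater than $d$. Define the list function
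$$\Lambda_{V,A}(x)=\{y: V_{x,y}\text{ shatters }A\}.$$

**Lemma 11.** Let $0<\delta<1$. There is a set of at most $\delta^{-1}\ln\big((d+1)(2^m/\delta)^d\big)$ sample examples with the following property. If $V$ is the set of concepts consistent with them, then some distribution on boxes $A$ of order at most $d$ satisfies:

1. $\Pr[y_i\notin\Lambda_{V,A}(x_i)]\le\delta$ for every $i\in[n]$.
2. $\sum_{i=1}^n\Pr\big[|\Lambda_{V,A}(x_i)|>k\big]\le\delta n$.

*Proof.* Give each box $A$ the weight $(\delta n)^{-|A|}$, and let $\Phi(V)$ be the total weight of the boxes shattered by $V$. There are at most $(2^mn)^j$ boxes of order $j$, so every nonempty $V\subseteq\mathcal C$ has
$$1\le\Phi(V)\le(d+1)(2^m/\delta)^d.$$

Start with $V=\mathcal C$. While some $i$ has $\Phi(V_{x_i,y_i})<(1-\delta)\Phi(V)$, keep that example and replace $V$ by $V_{x_i,y_i}$. The set $V$ stays nonempty because the sample is realizable. So the process stops within the claimed number of steps.

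Draw $A$ among the boxes shattered by the final $V$, with probability proportional to its weight. Item 1 is then the stopping condition.

For item 2, suppose that $|\Lambda_{V,A}(x_i)|>k$. Append $(i,B)$ to $A$, where $B$ is a $(k+1)$-subset of this list. The new box is shattered by $V$, and its weight is that of $A$ divided by $\delta n$. Distinct pairs $(A,i)$ give distinct boxes. Hence the sum of the weight of $A$ over all such pairs is at most $\delta n\,\Phi(V)$. ∎

*Proof of Theorem 2, item 1.* For large $n$, set
$$\delta=\frac{(\ln\ln n)^3}{\ln n},\qquad\eta=\frac1{\ln\ln n},\qquad v=\left\lceil\frac{\ln(4n)}{(\alpha-\eta)\ln(1/\delta)-\ln2}\right\rceil.$$
Then $dv=(1+o(1))t^*(n)$, and Lemma 11 keeps $O(\ln n/(\ln\ln n)^2)=o(v)$ examples.

Draw boxes $A_1,\dots,A_v$ independently from the distribution in Lemma 11. Let $h(x)$ consist of the labels that belong to at least $(1-\alpha+\eta)v$ of the lists $\Lambda_{V,A_l}(x)$.

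*Correctness.* If $y_i\notin h(x_i)$, then more than $(\alpha-\eta)v$ of the lists at $x_i$ omit $y_i$. This has probability at most $2^v\delta^{(\alpha-\eta)v}\le1/(4n)$. So $h$ is correct on the entire sample with probability at least $3/4$.

*List sizes.* Call a pair $(i,l)$ *exceptional* if $\Lambda_{V,A_l}(x_i)$ omits $y_i$ or has more than $k$ labels. By Lemma 11 and Markov's inequality, with probability at least $1/2$ there are at most $4\delta nv$ exceptional pairs.

Suppose that $|h(x_i)|>L$. Then $h(x_i)$ contains at least $L$ incorrect labels. Counted with multiplicity, the $v$ lists at $x_i$ therefore contain at least
$$L(1-\alpha+\eta)v=(k-1)v+L\eta v$$
incorrect labels. A non-exceptional list contributes at most $k-1$ of them, and an exceptional list at most $m$. So $i$ belongs to at least $\eta v/m$ exceptional pairs.

It follows that some choice of boxes makes $h$ correct and leaves at most $4m\delta n/\eta=o(n)$ positions unresolved.

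*Encoding.* Let $q=\lceil\sqrt{\ln n}\rceil$. If the sample has fewer than $q$ distinct examples, put all of them in the first $q$ slots. The resulting repetition tells the reconstructor to output their labels as singletons.

Otherwise, put $q$ distinct examples in the first $q$ slots, to serve as an alphabet. Use the next $o(v)$ slots for the examples that define $V$, and the next $dv$ slots for the points of the boxes, padding where needed.

It remains to specify the number of examples that define $V$, the orders of the boxes, and their label sets. This takes $O(v)$ bits, which we write in the alphabet using $O(v/\ln q)=o(v)$ slots. The reconstructor can now compute $h$, and the total size is $dv+o(v)$. ∎

## 5 Infinite Label Space Proofs

### 5.1 Technical Background

A *structure* is a finite linearly ordered set with a partial binary operation $\phi$. An *embedding* $e:\mathbf A\to\mathbf B$ is an order-preserving injection such that $\phi(e(a),e(b))$ is defined exactly when $\phi(a,b)$ is, and in that case equals $e(\phi(a,b))$.

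The following theorem is due to Hubička and Nešetřil (2019). In this form it is Theorem 1.3 of Evans, Hubička and Nešetřil (2021), applied to the class of all finite sets with one partial binary function. Ordered structures have no nontrivial automorphisms, so coloring copies is the same as coloring embeddings.

**Theorem 12 (Ramsey Theorem for Structures).** For all structures $\mathbf A,\mathbf B$ and every $K\ge1$ there is a structure $\mathbf D$ with the following property. For every $K$-coloring of the embeddings $\mathbf A\to\mathbf D$, there is an embedding $f:\mathbf B\to\mathbf D$ such that $f\circ e$ has the same color for all embeddings $e:\mathbf A\to\mathbf B$.

### 5.2 Templates

A *template* on $[n]$ assigns a level $\ell(j)\in\{0,1,2,\dots\}$ to each position $j$, and a word $w_{ij}=w_{ji}$ to each pair of distinct positions. The word $w_{ij}$ consists of $\ell(i)$ letters $i$ and $\ell(j)$ letters $j$ in some order.

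The structure $\mathbf A$ of a template has the elements $(j,a)$ with $j\in[n]$ and $0\le a\le\ell(j)$, in lexicographic order. Put
$$x_j=(j,0),\qquad y_j=(j,\ell(j)).$$
For $i\ne j$ and $1\le a\le\ell(j)$, define
$$\phi\big((j,a),x_i\big)=(i,b),$$
where $b$ is the number of letters $i$ before the $a$-th letter $j$ in $w_{ij}$. The operation is undefined elsewhere. Two properties hold for all $i\ne j$.

- **(P1)** If $w_{ij}$ is empty, then $(y_i,y_j)=(x_i,x_j)$. If it ends in $j$, then $y_j\neq x_j$ and $\phi(y_j,x_i)=y_i$. The symmetric statement holds if it ends in $i$.
- **(P2)** Starting from any $(j,a)$ and applying $\phi(\cdot,x_i)$ and $\phi(\cdot,x_j)$ alternately, one reaches $x_i$ or $x_j$. Indeed, until then each step moves to an earlier letter of $w_{ij}$.

Each embedding $e:\mathbf A\to\mathbf D$ gives a sample $S_e=((e(x_j),e(y_j)))_{j\in[n]}$. The next lemma controls how these samples can overlap, for every structure $\mathbf D$.

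**Lemma 13.** Let $x\ne x'$ be elements of a structure $\mathbf D$. Form a bipartite graph on a left and a right copy of $\mathbf D$, joining left $y$ to right $y'$ whenever some $S_e$ contains both $(x,y)$ and $(x',y')$. This graph is a forest.

*Proof.* Call the right vertex $x'$ the root, and define a partial parent map on the other vertices.

- The parent of the left vertex $x$ is the root.
- The parent of a left vertex $y\ne x$ is the right vertex $\phi(y,x')$, if defined.
- The parent of a right vertex $y'\ne x'$ is the left vertex $\phi(y',x)$, if defined.

The vertices from which the parent map leads to the root form a tree. Embeddings preserve $\phi$, so by (P2) both endpoints of every edge lie in this tree. By (P1), one endpoint is the parent of the other. ∎

### 5.3 Imitation

For $T\subseteq[n]$, a *gap* of $T$ is a maximal interval of $[n]\setminus T$.

**Definition 14 (Imitation).** Position $j'$ *imitates* position $j$ over $T$ if:

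1. $j$ and $j'$ lie in the same gap of $T$, and $\ell(j')>\ell(j)$.
2. For each $i\in T$, the word $w_{ij'}$ is obtained from $w_{ij}$ by renaming $j$ as $j'$ and appending $\ell(j')-\ell(j)$ letters $j'$.

**Lemma 15.** Suppose that $j'$ imitates $j$ over $T$. For every $L$ there are a structure $\mathbf B$ and embeddings $e_0,\dots,e_{L+1}:\mathbf A\to\mathbf B$ such that:

1. The samples $S_{e_0},\dots,S_{e_{L+1}}$ agree at every position in $T$.
2. $e_u(x_{j'})=e_0(x_j)$ for $1\le u\le L+1$.
3. The elements $e_1(y_{j'}),\dots,e_{L+1}(y_{j'})$ are distinct.

*Proof.* Let $E_T$ be the set of elements $(i,a)$ with $i\in T$, and put
$$E=E_T\cup\{(j,a):a\le\ell(j)\},\qquad E'=E_T\cup\{(j',a):a\le\ell(j)\}.$$
The set $E$ is closed under $\phi$.

For $i\in T$, all the letters $i$ and the first $\ell(j)$ letters $j'$ of $w_{ij'}$ lie in the prefix copied from $w_{ij}$. Hence $E'$ is also closed under $\phi$. For the same reason, the bijection $E\to E'$ that renames $j$ as $j'$ preserves $\phi$ and its domain. It preserves the order because $j$ and $j'$ lie in the same gap.

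Take copies $0,\dots,L+1$ of $\mathbf A$. For each $u\ge1$, identify the part $E'$ of copy $u$ with the part $E$ of copy $0$ through this bijection. Any two copies now meet exactly in this common part, where their operations and orders agree.

Define $\phi$ on a pair that lies in one copy as in that copy, and leave it undefined on other pairs. The common part cuts each copy into intervals. Inside each such interval, place the elements of copy $0$ first, then those of copy $1$, and so on. This defines $\mathbf B$, and the inclusions $e_u$ of the copies are embeddings.

Items 1 and 2 follow from the identification. Item 3 holds because $y_{j'}\notin E'$. ∎

**Lemma 16.** For all $n\ge2$ and $t\ge1$ there is a template on $[n]$ such that, for every $T$ with $1\le|T|\le t$, all but $2^{O(\sqrt{t\log n})}$ positions are imitated over $T$.

*Proof.* If $t>\log_2n$, the bound can be taken to exceed $n$, so any template works. Otherwise set
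$$\lambda=\Big\lceil\sqrt{(\log_2n)/t}\Big\rceil,\qquad r=\lceil n^{1/\lambda}\rceil,\qquad M=\big\lceil4^{\lambda t}(t+2)\ln n\big\rceil.$$
Let $\ell(j)$ be the largest $a\le\lambda-1$ such that $r^a$ divides $j$. Choose the words independently and uniformly, subject to their letter counts. Each word has length less than $2\lambda$, so it takes each admissible value with probability at least $4^{-\lambda}$.

Fix $T$, and a position $j\notin T$ whose gap contains at least $M$ positions of higher level. Condition on the words $w_{ij}$ for $i\in T$. Each of these higher positions imitates $j$ with probability at least $4^{-\lambda t}$, independently of the others. So $j$ is not imitated with probability at most
$$\exp(-4^{-\lambda t}M)\le n^{-t-2}.$$
There are at most $n^{t+1}$ pairs $(T,j)$. We can therefore fix the words so that $j$ is imitated over $T$ for every such pair.

Now fix $T$, one of its at most $t+1$ gaps, and a level $a\le\lambda-2$. Suppose that the gap contains at least $Mr$ positions of level $a$. Then it contains $Mr$ consecutive multiples of $r^a$, and hence $M$ multiples of $r^{a+1}$. These have higher level, so all the level-$a$ positions of the gap are imitated.

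The top level $\lambda-1$ has at most $n/r^{\lambda-1}\le r$ positions in total. Counting $T$ itself, at most
$$t+(t+1)\lambda Mr$$
positions are not imitated.

Finally, $\lambda t\le2\sqrt{t\log_2n}$ and $r\le2\cdot2^{\sqrt{t\log_2n}}$. The remaining factors are polynomial in $\log n$. ∎

### 5.4 Proof of Theorem 3

**The Class.** For each quadruple $(n,t,L,q)$ of positive integers with $n\ge2$, make the following choices.

- Let $\mathbf A$ be the structure of the template from Lemma 16.
- Let $\mathbf B$ be the disjoint union of a copy of $\mathbf A$ and of the structures from Lemma 15, one for each triple $(T,j,j')$ such that $j'$ imitates $j$ over $T$. Order the components one after another.
- Let $\mathbf D$ be given by Theorem 12 with $K=q\,n^t2^n$.

The domain $\mathcal X$ is the disjoint union of the sets $\mathbf D$ over all quadruples. For each quadruple and each embedding $e:\mathbf A\to\mathbf D$, introduce a new label $\#_e$ and the concept
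$$c_e(x)=\begin{cases}e(y_j)&\text{if }x=e(x_j)\text{ for some }j,\\ \#_e&\text{otherwise.}\end{cases}$$
This use of private labels is the free disambiguation of Pabbaraju (2024) and Hanneke, Moran and Waknine (2024). Let $\mathcal C$ be the set of all these concepts. Its domain and label space are countable, and every $S_e$ is realizable.

**Learnability.** View the patterns of $\mathcal C$ on two distinct points as the edges of a bipartite graph. A pseudo-cube of rank one is a finite subgraph of minimum degree at least two, so it contains a cycle.

A label $\#_e$ is used by only one concept, so it lies on no cycle. The edges that avoid these labels come from embeddings into the single structure $\mathbf D$ that contains both points, if there is one. They form a forest by Lemma 13. Hence $\mathtt{DS}_1(\mathcal C)\le1$.

**Compression.** Fix $L$ and a scheme of size $t$, with $q$ possible messages, for samples of length $n$. Take the structures $\mathbf A,\mathbf B,\mathbf D$ of the quadruple $(n,t,L,q)$. Color each embedding $e:\mathbf A\to\mathbf D$ by three pieces of data: the sequence $\kappa(S_e)$, the message, and the set of $L$-resolved positions of $S_e$. This uses at most $K$ colors.

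Let $f:\mathbf B\to\mathbf D$ be given by Theorem 12. Let $\tau$ and $J$ be the index sequence and the resolved set in the common color, and let $T$ be the set of entries of $\tau$. We claim that no $j\in J$ is imitated over $T$.

Suppose that $j'$ imitates some $j\in J$. Take the embeddings $e_0,\dots,e_{L+1}$ from Lemma 15, and put $f_u=f\circ e_u$. The samples $S_{f_u}$ have the same index sequence and the same message, and they agree on $T$. So the reconstructor outputs the same list function $h$ for all of them.

Let $x=f_0(x_j)$. Since $j\in J$, we have $|h(x)|\le L$. But for each $1\le u\le L+1$, the sample $S_{f_u}$ contains the example $(x,f_u(y_{j'}))$. These $L+1$ labels are distinct and must all belong to $h(x)$, which is a contradiction.

By Lemma 16, $|J|\le2^{O(\sqrt{t\log n})}$. For any embedding $e:\mathbf A\to\mathbf B$, the sample $S_{f\circ e}$ has resolved set $J$, as required. ∎

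## 6 Bounded Schemes and Open Questions

### 6.1 Classes from Biclique Partitions

Partition the edges of a graph into complete bipartite graphs, with sides $(Z_x^0,Z_x^1)$ for $x\in\mathcal X$. Each vertex defines a partial concept on $\mathcal X$. It takes the value $b$ at $x$ if the vertex lies in $Z_x^b$, and it is undefined at $x$ if the vertex lies in neither side.

The hard partial class of Alon et al. (2021) has this form. The infinite-label classes of Pabbaraju (2024) and Hanneke, Moran and Waknine (2024) are obtained from it, or from its Cartesian powers, by giving each concept a private label wherever it is undefined.

**Proposition 17.** Let $\mathcal C$ be the free disambiguation of the $r$-th Cartesian power of a class of this form, and let $0<\varepsilon<1$. Then $\mathcal C$ has a scheme of size $r\lceil\log_2(r/\varepsilon)\rceil$ that 1-resolves at least $(1-\varepsilon)n$ positions of every realizable sample.

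*Proof.* An example with a private label identifies the concept, so assume that the sample has none.

First let $r=1$. Two partial concepts that are defined at distinct points $x,x'$ cannot differ at both, since the edge between their vertices would lie in two bicliques. So the patterns on $(x,x')$ include no antipodal pair of $\{0,1\}^2$, and one of the two coordinates is constant on them.

Say that $x$ *fixes* $x'$ if all partial concepts defined at both points agree at $x'$. Of any two distinct points, one fixes the other. By averaging, every multiset of points has a member that fixes or equals at least half of the multiset. Keep that example and repeat on the remaining positions.

The reconstructor outputs a singleton at each point that is kept or is fixed by a kept point, and all labels elsewhere. After $\lceil\log_2(1/\varepsilon)\rceil$ steps, at most $\varepsilon n$ positions are unresolved. For general $r$, do this in each coordinate with $\varepsilon/r$ in place of $\varepsilon$. ∎

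For the class of Theorem 3, a bounded scheme resolves at most $2^{O(\sqrt{\log n})}$ positions. We do not know whether this is optimal.

> **Open Question 1.** Is there a PAC learnable class for which, for each fixed $t$, schemes of size $t$ can guarantee only a bounded number of resolved positions as $n\to\infty$?

### 6.2 Bounded Schemes over Finite Label Spaces

The next proposition applies to the class of Theorem 1, since $\mathtt{DS}_{m-1}\le\mathtt{DS}_2$ for $m\ge3$.

**Proposition 18.** Let $\mathcal C$ have $m\geq 2$ labels and $\mathtt{DS}_{m-1}(\mathcal C)\le1$. For every $t\ge1$ it has a scheme of size $t+2$ that $(m-1)$-resolves at least $2^{-m}n^{1-m/t}$ positions of every realizable sample.

*Proof.* Let $\delta=2^{-m}n^{-m/t}$. Say that a point $x'$ *contests* an example $(x,y)$ if, for some label $y'$, the pair $(x,y),(x',y')$ is not realizable.

If some sample example is contested by at least $\delta n$ positions, keep it. The reconstructor outputs at each point the labels compatible with this example, which resolves those positions.

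Otherwise, keep $t$ independent uniformly random positions. At each point $x$, delete a label $y$ for which $(x,y)$ is contested most often by the kept points. No two points carry all $m^2$ patterns, so each kept point contests some label at $x$. The deleted label is therefore contested at least $t/m$ times.

At a given sample position, the correct label is deleted with probability less than $2^t\delta^{t/m}=1/n$. So some choice of positions is correct on the whole sample, and it resolves every position.

Two extra slots signal the case: they hold equal examples in the first case and distinct examples in the second. A sample with only one distinct example falls under the first case, since $x$ contests $(x,y)$. ∎

Theorem 2 gives the worst-case size when the unresolved fraction is any fixed $\varepsilon\in(0,1/d)$. Its lower bound treats the $d$ copies of the domain separately, which leaves larger $\varepsilon$ open.

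> **Open Question 2.** For $d\ge2$, is there a class with $\mathtt{DS}_k\le d$ for which schemes of size $(1-\gamma)t^*(n)$ can guarantee only $o(n)$ resolved positions?

Finally, the structures supplied by Theorem 12 are extremely large, so Theorem 3 says little about how many labels its hard samples need.

> **Open Question 3.** How fast must the number of labels grow with $n$ before 1-resolving half of the sample requires $\Omega(\log n)$ examples at DS dimension one?
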